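\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Sharp Limits for Estimating Extreme Quantiles of\\ Monotone Functions of Dependent Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gong, Li, Peng and Yao estimated an extreme quantile of a function of several dependent variables by combining empirical margins with a fitted copula. They proved consistency under six high-level conditions. We determine how far this method reaches when the function is monotone in each argument. One deterministic condition is necessary and sufficient for locally uniform consistency: capping the variables at their $k/n$ tail quantiles must leave the exceedance probability asymptotically unchanged, for each fixed $k$. If it fails, no estimator is locally uniformly consistent. If it holds, we give an explicit rate of convergence and show that it is locally minimax, with no logarithmic loss. When the effect of capping is smaller than the standard error, the estimator is asymptotically normal and a bootstrap interval is valid. The results cover Gaussian copulas and all vines built from Student, Clayton, Gumbel and Frank pairs.
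\end{abstract}

\noindent{\sl Keywords}: Bootstrap, empirical distribution function, extreme quantile, local minimax rate, monotone function, vine copula.

\section{Introduction}

Suppose that we observe $n$ independent copies of a random vector $X=(X_1,\dots,X_p)$, and that a known function $h$ turns $X$ into a loss $\xi=h(X)$. Write $S(x)=P(\xi>x)$. We wish to estimate
\[
Q(\alpha)=\min\{x:S(x)\le\alpha\} \tag{1.1}
\]
when $\alpha=\alpha_n$ may be so small that no observed loss exceeds $Q(\alpha)$. Stress tests in finance routinely ask for such levels.

Extreme value methods reach these levels by extrapolating the tails; see de Haan and Sinha (1999) and Drees and de Haan (2015). Gong, Li, Peng and Yao (2015), hereafter GLPY, observed that a joint event can be very rare although none of its components is. They therefore joined the empirical margins with a fitted parametric copula, and read the quantile off the resulting distribution. Their Theorem 1 states that $\wh Q(\alpha)/Q(\alpha)\to1$ in probability under Conditions A1--A6. (All labels and statements attributed to GLPY refer to the arXiv version.) Conditions A3 and A4 concern random sets, and A4 assumes that using empirical margins does not alter the relevant probability. Condition A5 says that, given an exceedance, every component lies within the range of its data. The theorem gives no rate, no limit distribution and no converse.

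Other work treats parts of the problem. Mainik (2015) studied empirical margins joined by a copula, for non-decreasing $h$. He obtained uniform consistency and an absolute error $O_p(n^{-1/2})$, which is uninformative at extreme levels. He also pointed out that monotone sets are not a Donsker class, which blocks the usual route to a central limit theorem. For independent components the fitted probability is a multisample $U$-statistic; see Kuntz, Crucinio and Johansen (2022) for a fixed integrand. Huang, Lam and Liu (2024) showed how truncating the inputs affects large deviations of long i.i.d.\ sums, and drew heuristic sample size guidelines from this. The link between truncation and estimability appears in both that paper and GLPY. We know of no result that characterizes consistency, or gives optimal rates or a limit law, for the copula estimator at extreme levels.

This paper gives all three. We measure error by $S(\wh Q(\alpha))/\alpha-1$, the relative error in the exceedance probability actually achieved. If this tends to zero, then the identifiability condition A2 of GLPY gives $\wh Q(\alpha)/Q(\alpha)\to1$. Theorem 1 replaces A3--A6 by one condition, which is also necessary for the existence of any locally uniformly consistent estimator. Theorem 2 gives the exact rate and shows that no estimator improves on it. Theorem 3 gives asymptotic normality and confidence intervals. It turns out that A5 is not necessary: a component may lie far outside its data, provided that its exact value does not decide the exceedance.

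Our assumptions are that $h$ is monotone in each argument and that the copula density satisfies a smoothness condition. Theorem 1 of GLPY does not formally impose these, although all their examples and test functions are monotone. Remark 3 shows that monotonicity cannot be dropped. The main tool is a deterministic expansion that holds for all monotone sets at once, so no entropy bound is needed. The lower bounds follow the modulus of continuity approach of Donoho and Liu (1991), in the local form of Cai and Low (2015).

Section 2 describes the estimator and the copulas covered. Section 3 contains the theorems and their proofs. Section 4 computes the thresholds and rates for sums.

\section{Methodology}

\subsection{Notation}

Let $F_j$ be the distribution function (CDF) of $X_j$, assumed continuous, and let $U_j=F_j(X_j)$. The vector $U$ has CDF $C(\cdot;\theta_0)$ and density $c(\cdot;\theta_0)$, taken from a family indexed by $\theta\in\mathbb R^d$. A known copula is allowed. Inverses of CDFs are left-continuous.

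We work on the logit scale. Put $\Lambda(t)=1/(1+e^{-t})$ and $Y_j=\Lambda^{-1}(U_j)$. Then $Y$ has density $f=f_{\theta_0}$, where
\[
f_\theta(y)=c\{\Lambda(y_1),\dots,\Lambda(y_p);\theta\}\prod_j\Lambda'(y_j).
\]
Moreover $\xi=H(Y)$ a.s., with $H(y)=h\{F_1^{-1}(\Lambda(y_1)),\dots,F_p^{-1}(\Lambda(y_p))\}$. We write $P(E)$ for $P(Y\in E)$, $\partial_j=\partial/\partial y_j$ and $|y|=\max_j|y_j|$. The operations $\wedge$ and $\vee$ act on each coordinate. Finally, $L=\log n$, and $\ell_k=\Lambda^{-1}(1-k/n)\le L$ for $k\ge1$.

\subsection{Estimation for extreme quantiles}

Let $\wh F_j$ be the empirical CDF of the $j$-th component. We use the denominator $n$, so that $\wh F_j$ is a proper distribution. Let $\wh\theta$ be an estimator based on the coordinatewise ranks. The fitted distribution is
\[
\wh F(x)=C\{\wh F_1(x_1),\dots,\wh F_p(x_p);\wh\theta\}. \tag{2.1}
\]
With $\wh S$ the survival function of $h(X^\star)$ for $X^\star\sim\wh F$, the GLPY estimator is
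\[
\wh Q(a)=\min\{x:\wh S(x)\le a\}. \tag{2.2}
\]

For an interval, draw $U^\dagger_1,\dots,U^\dagger_n$ independently from $C(\cdot;\wh\theta)$. Compute $\wh\theta^\dagger$ from their ranks, and let $\wh F_j^\dagger$ be the empirical CDF of the values $\wh F_j^{-1}(U^\dagger_{ij})$. Define $\wh S^\dagger$ and $\wh Q^\dagger$ from these as in (2.1) and (2.2). Let $q_\delta$ be the $\delta$-quantile of $\wh Q^\dagger(\alpha)$ given the data. The interval is $[q_\delta,q_{1-\delta})$.

\head{Remark 1.} In practice $\wh Q(a)$ is replaced by the $\lfloor ma\rfloor$-th largest of $m$ simulated losses. This has the law of $\wh Q(a^\star)$, where $a^\star$ is an independent uniform order statistic and $a^\star/a=1+O_p\{(ma)^{-1/2}\}$. Our proofs only compare $\wh S$ with the level. Hence the statements on $\wh Q$ in Theorems 1, 2 and 3 persist if $(m\alpha)^{-1/2}$ is $o(1)$, $O(t_n)$ and $o(s_n)$ respectively.

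\subsection{Copula specification}

Fix a small closed ball $\Theta_0$ centred at $\theta_0$. Call a $C^2$ function of $(y,\theta)$ {\sl tempered} if it and its derivatives of orders one and two are bounded by a polynomial in $|y|$, uniformly on $\Theta_0$. Compositions of tempered functions are tempered.

\begin{itemize}
\item[C1.] $f_\theta>0$, the function $\log f_\theta(y)$ is tempered, and for some $K,\kappa\ge0$,
\[
|\partial_j\log f_\theta(y)|\le K\Big(\frac{1+|y|}{1+|y_j|}\Big)^{\kappa},\qquad \theta\in\Theta_0,\ 1\le j\le p. \tag{2.3}
\]
\end{itemize}
The family is of {\sl Lipschitz type} if (2.3) holds with $\kappa=0$. In the proofs we enlarge $\kappa$ so that it also bounds the polynomial degrees.

Under C1, $\log f_\theta$ varies by $O(1)$ on the cube of side $(1+|y|)^{-\kappa}$ around $y$. Since the margins are logistic, this cube has probability $O(e^{-|y|})$. Therefore, for every fixed $q$,
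\[
(1+|y|)^qf_\theta(y)=O(e^{-3|y|/4})\quad\text{uniformly on }\mathbb R^p\times\Theta_0. \tag{2.4}
\]

\head{Lemma 1.} (i) A vine copula whose pair copulas are of Lipschitz type is of Lipschitz type. (ii) The Clayton ($\theta_0>0$), Gumbel ($\theta_0>1$), nonsingular Student and bivariate Frank families are of Lipschitz type. (iii) The nonsingular Gaussian family satisfies C1. These properties are preserved by reflections $u_j\mapsto1-u_j$.

\head{Proof.} A reflection is the map $y_j\mapsto-y_j$, so the last claim is clear.

(i) The log density of a vine is a sum of log pair densities, evaluated at conditional CDFs that are obtained recursively from earlier pairs (Aas et al.\ 2009). So it suffices to show that the logit of the conditional CDF of a pair is tempered and Lipschitz in $y$. This logit is $\log I_--\log I_+$, where $I_\pm=\int_0^\infty f_\theta(y_1\pm s,y_2)\,ds$. Each $\log I_\pm$ inherits the Lipschitz constant of $\log f_\theta$. Its derivatives of orders one and two are polynomials in averages of derivatives of $\log f_\theta$ and their products, taken under the density $f_\theta(y_1\pm s,y_2)/I_\pm$. By (2.4) and the Lipschitz bound, this density is $O(e^{K|y|-3s/4})$. Its moments therefore grow polynomially in $|y|$, as required.

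(ii) Let $t_j=-\log\Lambda(y_j)$. Both $t_j$ and $\log t_j$ have bounded first and second derivatives in $y_j$. For Clayton, up to a smooth function of $\theta$,
\[
\log c=(1+\theta)\sum_jt_j-(p+1/\theta)\log\Big(\sum_je^{\theta t_j}-p+1\Big),
\]
and the last argument is at least $\max_je^{\theta t_j}$. For Gumbel, with $s=(\sum_jt_j^\theta)^{1/\theta}$,
\[
c=e^{-s}s^{-p\theta}\prod_j(e^{t_j}t_j^{\theta-1})\sum_{i=1}^pa_i(\theta)s^i ,
\]
where the $a_i$ are smooth and positive, and both $s$ and $\log s$ are tempered and Lipschitz. The Frank density is smooth and positive on the closed square.

For Student with $\nu$ degrees of freedom, write the $j$-th Student variable as $x_j=\sinh s_j$. The density of $s_j$ is of exact order $e^{-\nu|s_j|}$ and has a tempered logarithm. As in (i), $y_j$ is a tempered function of $(s_j,\nu)$, and $\partial y_j/\partial s_j$ is bounded away from $0$ and $\infty$. So $s_j$ is tempered and Lipschitz in $y_j$. Now $\log c$ is a combination of $\log(1+x'\Sigma^{-1}x/\nu)$ and the terms $\log(1+x_j^2/\nu)$, which have bounded first and second derivatives in $(s,\Sigma,\nu)$.

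(iii) With $z_j=\Phi^{-1}(\Lambda(y_j))$, the function $\log c$ is quadratic in $z$. Mills' ratio gives $1+|z_j|\asymp(1+|y_j|)^{1/2}$, $dz_j/dy_j\asymp(1+|z_j|)^{-1}$ and a bounded second derivative. Hence (2.3) holds with $\kappa=1/2$. \qed

\section{Asymptotic properties}

\subsection{Consistency}

The dimension and the copula are fixed, while $h$, $F_j$ and $\alpha$ may depend on $n$. Besides C1 we use the following conditions.

\begin{itemize}
\item[C2.] $h$ is Borel and non-decreasing in each argument, $S$ is continuous, and $n^{-\gamma_0}\le\alpha\le1/4$ for some fixed $\gamma_0$.
\item[C3.] $\wh\theta$ depends only on the ranks, and $\wh\theta-\theta_0=O_p(n^{-1/2})$.
\end{itemize}
An argument in which $h$ is non-increasing is handled by changing its sign.

We consider the levels $\lambda\alpha$ with $\lambda\in\cI=(1/2,2)$. The set $A=\{y:H(y)>Q(\lambda\alpha)\}$ is an upper set with $P(A)=\lambda\alpha$. It lies between
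\[
A^-=\{y:y\wedge\ell_k\in A\}\quad\text{and}\quad A^+=\{y:y\vee(-\ell_k)\in A\}.
\]
The {\sl capping gap} is
\[
\beta(k)=P(A^+\setminus A^-)/\alpha . \tag{3.1}
\]
It compares the exceedance probability when every $X_j$ is floored at $F_j^{-1}(k/n)$ with that when every $X_j$ is capped at $F_j^{-1}(1-k/n)$. It is non-decreasing in $k$.

Let $b_j(y_{-j})=\inf\{y_j:y\in A\}$ be the boundary of $A$ in direction $j$. Define a measure on $\mathbb R$ by
\[
\nu_j(E)=\alpha^{-1}\int 1\{b_j(y_{-j})\in E\}\,f\{b_j(y_{-j}),y_{-j}\}\,dy_{-j}. \tag{3.2}
\]
It records the values of $Y_j$ at which the exceedance is decided. Put
\[
\psi_j(u)=\int_{[-L,L]}\frac{\Lambda(t)-1\{u\le\Lambda(t)\}}{\Lambda'(t)}\,\nu_j(dt),\qquad
\sigma^2=\frac1n\sum_j\int_0^1\psi_j^2,\qquad
D=\frac1\alpha\int_A\dot f,
\]
where $\dot f=\nabla_\theta f_\theta$ at $\theta_0$. Note that $\int_0^1\psi_j=0$. The rate will be
\[
r(k)=\sigma+n^{-1/2}\|D\|+\beta(k). \tag{3.3}
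\]
All these objects depend on $n$ and $\lambda$. We add a subscript $\lambda$ when it matters.

At a single distribution a constant estimator is perfect, so optimality must refer to a neighbourhood. Let $\cN_n(k)$ be the set of laws $\wt P$ of $X$, with copula $C(\cdot;\theta)$ and margins $\wt F_j$, such that
\[
n\|\theta-\theta_0\|^2\le k,\qquad d\wt F_j/dF_j\le2,\qquad n\int\big(\sqrt{d\wt P}-\sqrt{dP}\,\big)^2\le k .
\]
The middle constraint means that the lower bounds below do not come from attaching a heavier tail to a margin. Write $\wt S$ for the survival function of $\xi$ under $\wt P$. The error of an estimate $q$ at level $\lambda\alpha$ is
\[
\mathcal E_\lambda(q)=|\wt S(q)/\alpha-\lambda| .
\]

\head{Theorem 1.} Under C1--C3 the following are equivalent.
\begin{itemize}
\item[(a)] $\beta_\lambda(k)\to0$ for every $k\ge1$ and $\lambda\in\cI$.
\item[(b)] For every $k\ge1$ and $\lambda\in\cI$, $\mathcal E_\lambda\{\wh Q(\lambda\alpha)\}\to0$ in probability, uniformly over $\wt P\in\cN_n(k)$.
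\item[(c)] Statement (b) holds with some estimators in place of $\wh Q(\lambda\alpha)$.
\end{itemize}

The proof rests on the next lemma, which is proved in Section 3.3. Put
\[
\Omega_\lambda(k)=\sup_{\wt P\in\cN_n(k)}\mathcal E_\lambda\{Q(\lambda\alpha)\}.
\]

\head{Lemma 2.} Assume C1--C3. For each $k\ge1$ and $\varepsilon>0$ there are $k'$ and $K$ such that (i) and (ii) hold for all large $n$ and all $\lambda\in\cI$.
\begin{itemize}
\item[(i)] $\Omega_\lambda(k)\le K\{r_\lambda(k')+n^{-3/4}\}$. Under each $\wt P\in\cN_n(k)$, the same bound holds for $|\wh S\{Q(\lambda\alpha)\}/\alpha-\lambda|$ with probability at least $1-\varepsilon$.
\item[(ii)] $r_\lambda(k)\le K\{\Omega_\lambda(k')+n^{-3/4}\}$.
\item[(iii)] If $\beta_\lambda(k)\to0$ for every $k$, then $r_\lambda(k)\to0$ for every $k$.
\end{itemize}

\head{Proof of Theorem 1.} Assume (a). Fix a small $u>0$ and put $x_\pm=Q\{(\lambda\pm u)\alpha\}$. By Lemma 2(i) and (iii), $\wh S(x_+)>\lambda\alpha\ge\wh S(x_-)$ with probability tending to one, uniformly over $\cN_n(k)$. On that event $x_+<\wh Q(\lambda\alpha)\le x_-$. Since $\wt S(x_\pm)/\alpha=\lambda\pm u+o(1)$ uniformly, (b) follows. Clearly (b) implies (c).

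For the converse, let $x=Q(\lambda\alpha)$, and suppose that $\wt S(x)/\alpha\ge\lambda+2u$ for some $\wt P\in\cN_n(k)$. Put $\lambda'=\lambda+u$. If $q\le x$, then $\wt S(q)/\alpha\ge\lambda'+u$. If $q>x$, then $S(q)/\alpha\le\lambda'-u$. So every $q$ has error at least $u$ at level $\lambda'\alpha$ under $P$ or under $\wt P$. The case $\wt S(x)/\alpha\le\lambda-2u$ is symmetric, with $\lambda'=\lambda-u$. Le Cam's inequality (Tsybakov 2009, Lemma 2.3) gives
\[
\int\min(dP^n,d\wt P^n)\ge\tfrac12\{1-k/(2n)\}^{2n}.
\]
Hence, for large $n$, every estimator $\wt q$ satisfies
\[
\sup_{\wt P\in\cN_n(k)}\wt P^n\{\mathcal E_{\lambda'}(\wt q)\ge u\}\ge e^{-k}/5. \tag{3.4}
\]
If (a) fails, Lemma 2(ii) supplies such a $\wt P$ along a subsequence, for some fixed $k$, $u$ and $\lambda'\in\cI$. Then (3.4) contradicts (c). \qed

\subsection{Rate of convergence}

\head{Theorem 2.} Assume C1--C3, and let $n^{-3/4}\le t_n\to0$. The following are equivalent, where each statement is required for every $k\ge1$ and every compact interval $J\subset\cI$.
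\begin{itemize}
\item[(a)] $\sup_{\lambda\in J}r_\lambda(k)=O(t_n)$.
\item[(b)] $\displaystyle\lim_{M\to\infty}\limsup_n\ \sup_{\lambda\in J}\ \sup_{\wt P\in\cN_n(k)}\wt P^n\big[\mathcal E_\lambda\{\wh Q(\lambda\alpha)\}>Mt_n\big]=0$.
\item[(c)] Statement (b) holds with some estimators in place of $\wh Q(\lambda\alpha)$.
\end{itemize}

Thus $\wh Q$, which has no tuning parameter, attains the best possible rate at every model covered. The estimators in (c) may even use knowledge of $P$.

\head{Proof.} Assume (a) and fix $\varepsilon$. Take a compact $J'\subset\cI$ with $J$ in its interior. On $J'$ the bound of Lemma 2(i) is at most $K_1t_n$ for some $K_1$. Repeat the first paragraph of the previous proof with $u=2K_1t_n$. The error is then at most $3K_1t_n$ with probability at least $1-2\varepsilon$. This gives (b), and hence (c).

If (a) fails, Lemma 2(ii) gives $k$ and $\lambda_n\in J$ such that $\Omega_{\lambda_n}(k)/t_n\to\infty$ along a subsequence. Apply (3.4) with $u=\min\{\Omega_{\lambda_n}(k)/3,\sqrt{t_n}\}$. Since $u\to0$ and $u/t_n\to\infty$, (c) fails. \qed

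\subsection{A linear expansion}

In this section and the next, $n$ is large. The constant $K$, and the constants implied by $\lesssim$, $\asymp$ and $O$, depend only on the copula family, on $\gamma_0$, and on any $M$ that has been fixed. Constants that also depend on a free $k$ are written $K_k$.

Put
\[
N(t)=1+n\Lambda'(t),\qquad \eta=N^{-1/5},\qquad \tau=\sum_j\int\eta^3\,d\nu_j .
\]
Roughly, $N(t)\asymp\max(1,ne^{-|t|})$ is the number of observations near $t$. We have $|(\log N)'|\le1$, so $\eta$ changes by a bounded factor over bounded distances.

\head{Preliminary bounds.} Let $B=\gamma_0+2$ and $\bar f=f+n^{-B}\prod_j\Lambda'\{y_j/(2p)\}$. Then, for $\|\theta-\theta_0\|\le M/\sqrt n$,
\begin{gather*}
|\partial_jf|+|\partial_j\bar f|\lesssim\bar f/\eta(y_j), \tag{3.5}\\
\|\dot f\|+\sqrt n\,|f_\theta-f|\lesssim L^\kappa\bar f,\qquad
|f_\theta-f-(\theta-\theta_0)'\dot f|\lesssim n^{-1}L^{2\kappa}\bar f. \tag{3.6}
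\end{gather*}
For $|y|\le4BL$ these follow from C1, because then $(1+|y|)/(1+|y_j|)\lesssim1+\log N(y_j)$. For $|y|>4BL$ they follow from (2.4), because then $e^{-3|y|/4}\le n^{-B}e^{-|y|/2}\lesssim\bar f$.

Integration in $y_j$ shows that, if $v\in C^1(\mathbb R)$ and $v,v'$ are bounded,
\[
\int v\,d\nu_j=-\alpha^{-1}\int_A\partial_j\{v(y_j)f(y)\}\,dy. \tag{3.7}
\]
Define $\bar P$ and $\bar\nu_j$ with $\bar f$ in place of $f$. Then (3.7) holds for them too. The positive measures $(\bar P-P)/\alpha$ and $\bar\nu_j-\nu_j$ have total mass $O(n^{-2})$.

If $\ell_k<b_j<\infty$, the segment $b_j<y_j<b_j+1$ lies in $A\setminus A^-$. If $-\infty<b_j<-\ell_k$, the segment $b_j-1<y_j<b_j$ lies in $A^+\setminus A$. By (3.5), $\bar f$ varies on these segments by a factor at most $K_k$. Hence
\[
\nu_j\{|t|>\ell_k\}\le K_k\{\beta(k)+n^{-2}\}. \tag{3.8}
\]

For integers $i$, let $w_{ji}=\nu_j([i,i+1)\cap[-L,L])$. The covariance of the Brownian bridge gives
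\[
\int_0^1\psi_j^2=\iint_{[-L,L]^2}\frac{e^{-|t-t'|/2}}{\sqrt{\Lambda'(t)\Lambda'(t')}}\,\nu_j(dt)\,\nu_j(dt').
\]
Keep only the diagonal blocks for a lower bound, and use Young's convolution inequality for an upper bound. This yields
\[
\sigma^2\asymp\sum_{j,i}w_{ji}^2/N(i). \tag{3.9}
\]
For fixed $q>0$, the sum of $N(i)^{-q}$ over the intervals $[i,i+1)$ that meet $[-\ell_k,\ell_k]$ is $O(k^{-q})$. The Cauchy--Schwarz inequality and (3.8) now give
\begin{gather*}
\tau\le Kk^{-1/10}\sigma+K_k\{\beta(k)+n^{-2}\}, \tag{3.10}\\
\sup|\psi_j|\lesssim n\int_{[-L,L]}\eta^5\,d\nu_j\lesssim n\min(\sigma,\tau). \tag{3.11}
\end{gather*}

\head{Perturbations of the margins.} For a CDF $G$ on $[0,1]$ put
\[
\eps_G(t)=\{\Lambda(t)-G(\Lambda(t))\}/\Lambda'(t).
\]
Then $\int\psi_j\,dG=\int_{[-L,L]}\eps_G\,d\nu_j$. Let $\cG(M)$ consist of those $G$ for which
\[
|\eps_G(t)|\le M\eta^2(t),\qquad |\eps_G(t)-\eps_G(t')|\le M\eta^3(t)\quad\text{if }|t-t'|\le\eta^2(t). \tag{3.12}
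\]
We also use $R=\Lambda^{-1}\circ G\circ\Lambda$, which may take infinite values. With $u=\Lambda(t)$,
\[
R(t)=t+\log\{1-(1-u)\eps_G(t)\}-\log\{1+u\eps_G(t)\}. \tag{3.13}
\]

\head{Lemma 3.} (i) For each $\varepsilon>0$ there is an $M$ such that the empirical CDF of $n$ independent uniform variables lies in $\cG(M)$ with probability at least $1-\varepsilon$.

(ii) If $G$ has a density $g\le2$ with $n\int(g-1)^2\le k$, then $G\in\cG(M)$ for some $M=M(k)$.

(iii) If $G_1,G_2\in\cG(M)$, then $\eps_{G_2\circ G_1}=\eps_{G_1}+\eps_{G_2}+O(\eta^3)$. In particular $G_2\circ G_1\in\cG(M')$ for some $M'=M'(M)$.

\head{Proof.} The function $\eps_G$ is bounded if and only if $G(u)/u$ and $\{1-G(u)\}/(1-u)$ are bounded. These linear bounds are obvious in (ii). In (i) each supremum exceeds $M$ with probability $1/M$ (Daniels 1945). Where $N$ is bounded, a bounded $\eps_G$ satisfies (3.12) for a suitable $M$.

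By symmetry it remains to treat $t\le0$ with $x=n\Lambda(t)\ge1$. There $x\asymp n\Lambda'(t)\asymp N(t)$, and $|t-t'|\le\eta^2(t)$ implies $|n\Lambda(t')-x|\le5x^{3/5}$. Put $\Delta(x)=nG(x/n)-x$, so that $\eps_G(t)=-\Delta(x)/\{n\Lambda'(t)\}$. It therefore suffices to show that
\[
|\Delta(x)|=O(x^{3/5}),\qquad|\Delta(x)-\Delta(x')|=O(x^{2/5})\quad\text{for }|x-x'|\le5x^{3/5}.
\]
In (ii) this follows from $|\Delta(x)-\Delta(x')|\le\sqrt{k|x-x'|}$. In (i), take integers $i\ge1$ and $i'$ with $|i-i'|\le7i^{3/5}$. By Bernstein's inequality, each of the events
\[
|\Delta(i)|>Mi^{3/5},\qquad |\Delta(i)-\Delta(i')|>Mi^{2/5}
\]
has probability at most $2\exp(-c_1Mi^{1/5})$, for $M\ge1$ and an absolute $c_1>0$. The sum of these probabilities tends to zero as $M\to\infty$, uniformly in $n$. Monotonicity of $G$ extends the bounds to non-integers.

In (iii) the linear bounds are preserved by composition, which settles the region $M\eta^2>1/2$. Elsewhere $t'=\Lambda^{-1}G_1(\Lambda(t))=t+O(\eta^2)$ by (3.13), and
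\[
\eps_{G_2\circ G_1}(t)=\eps_{G_1}(t)+\eps_{G_2}(t')\Lambda'(t')/\Lambda'(t).
\]
A bounded number of applications of (3.12) finishes the proof. \qed

For $G=(G_1,\dots,G_p)$ put $T_j=\Lambda^{-1}\circ G_j^{-1}\circ\Lambda$ and $T(y)=(T_1(y_1),\dots,T_p(y_p))$. Then
\[
P_{\theta,G}(A)=\int1_A\{T(y)\}f_\theta(y)\,dy
\]
is the probability of exceeding $Q(\lambda\alpha)$ under the copula $C(\cdot;\theta)$ and the margins $G_j\circ F_j$.

\head{Lemma 4.} Assume C1 and C2, and fix $M\ge1$. There is a $k=k(M)$ such that, uniformly in $\lambda\in\cI$, $G_j\in\cG(M)$ and $\|\theta-\theta_0\|\le M/\sqrt n$,
\[
\Big|\frac{P_{\theta,G}(A)}\alpha-\lambda-\sum_j\int\psi_j\,dG_j-D'(\theta-\theta_0)\Big|\lesssim\tau+\beta(k)+n^{-3/4}.
\]

\head{Proof.} We first treat smooth flows, and then trap $T$ between two of them. Write $\eta_j=\eta(y_j)$.

{\sl Step 1: flows.} Let $v_j\in C^1(\mathbb R)$ satisfy $|v_j|\lesssim\eta^2$ and $|v_j'|\lesssim\eta$. Let $\Gamma_t$ be the flow of $\dot y_j=v_j(y_j)$, $1\le j\le p$, for $t$ in a bounded interval. Its displacements are bounded and its Jacobian is of exact order one. By (3.5), $\bar f\circ\Gamma_t\asymp\bar f$. Hence
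\[
\int(g\circ\Gamma_t)\bar f\asymp\int g\bar f\qquad\text{for all }g\ge0. \tag{3.14}
\]

Let $\Psi$ be a mollification of $1_A$, so that $\partial_j\Psi\ge0$. As the mollifier shrinks, $\Psi\to1_A$ a.e. By integration by parts and (3.7), $\alpha^{-1}\int v(y_j)(\partial_j\Psi)\bar f\to\int v\,d\bar\nu_j$. Put $V_j=v_j(y_j)\partial_j$. Since $\frac d{dt}\Psi\circ\Gamma_t=\sum_j(V_j\Psi)\circ\Gamma_t$, (3.14) gives in the limit
\[
\alpha^{-1}\int|1_A\circ\Gamma_t-1_A|\,\bar f\lesssim\sum_j\int\eta^q\,d\bar\nu_j\qquad\text{if all }|v_j|\lesssim\eta^q,\quad q\in\{2,3\}. \tag{3.15}
\]

Now consider $m(t)=\int(\Psi\circ\Gamma_t)\bar f$. The operators $V_j$ commute with each other and with composition by $\Gamma_t$. Put $\chi_{ij}=\eta_j/(\eta_i+\eta_j)$, so that $\chi_{ij}+\chi_{ji}=1$. Then
\[
m''(t)=2\sum_{i,j}\int\chi_{ij}\bar f\;V_i\{(V_j\Psi)\circ\Gamma_t\}
=-2\sum_{i,j}\int\partial_i(v_i\chi_{ij}\bar f)\;(V_j\Psi)\circ\Gamma_t .
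\]
By (3.5), $|\partial_i(v_i\chi_{ij}\bar f)|\lesssim\eta_i\chi_{ij}\bar f\le\eta_j\bar f$. This is the purpose of the weights: the extra factor is $\eta_j$ even if coordinate $i$ lies outside its data. With (3.14) we obtain $|m''(t)|\lesssim\sum_j\int\eta_j^3(\partial_j\Psi)\bar f$. Taylor's formula gives, in the limit,
\[
\Big|\alpha^{-1}\int(1_A\circ\Gamma_1-1_A)\bar f-\sum_j\int v_j\,d\bar\nu_j\Big|\lesssim\tau+n^{-2}. \tag{3.16}
\]

{\sl Step 2: trapping $T$.} Interpolate $\eps_{G_j}$ linearly on the grid $t_0=0$, $t_{i+1}=t_i+\eta^2(t_i)$ and its mirror image. Then mollify at the scale $\inf\eta^2$. By (3.12) the result $v_j$ satisfies
\[
|v_j|\lesssim\eta^2,\qquad|v_j'|\lesssim\eta,\qquad|v_j-\eps_{G_j}|\lesssim\eta^3 .
\]
From now on $\Gamma_t$ is the flow of these $v_j$, and $\omega_t$ is the flow with every $v_j$ replaced by $\eta^3$. Choose $k=k(M)$ so that $M\eta^2\le1/2$ on $[-\ell_k,\ell_k]$. We claim that, for some $s=s(M)$,
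\[
\omega_{-s}(\Gamma_1y)\wedge\ell_k\ \le\ T(y)\ \le\ \omega_s(\Gamma_1y)\vee(-\ell_k). \tag{3.17}
\]

We argue in one coordinate and drop $j$. Note that $T(y)\le z$ if and only if $y\le R(z)$. Also $\Gamma_{-1}z=z-v(z)+O\{\eta^3(z)\}$. For $|z|\le\ell_k$, (3.13) therefore gives $R(z)=\Gamma_{-1}z+O\{\eta^3(z)\}$. For $z>\ell_k$, (3.13) gives $R(z)\ge z-\log2-\log(1+M)$, while $\eta(z)\gtrsim1$. Using symmetry for $z<-\ell_k$, we conclude that
\[
R(z)\ge\Gamma_{-1}z-K\eta^3(z)\quad(z\ge-\ell_k),\qquad
R(z)\le\Gamma_{-1}z+K\eta^3(z)\quad(z\le\ell_k).
\]
Along $\omega_t$, the quantity $\eta^{-3}$ changes at speed at most one. Hence
\[
|\omega_{\pm s}z-z|\ge\log\{1+s\eta^3(z)\}\ge\eta^3(z)\log(1+s).
\]
The derivative of $\Gamma_{-1}$ is bounded below. So, for large $s$,
\[
R(z)\ge\Gamma_{-1}\omega_{-s}z\quad(z\ge-\ell_k),\qquad R(z)<\Gamma_{-1}\omega_sz\quad(z\le\ell_k).
\]
Taking $z$ equal to the right side of (3.17) gives $R(z)\ge y$. Taking $z$ equal to the left side gives $R(z)<y$. This proves the claim.

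{\sl Step 3: conclusion.} Since $A$ is an upper set, (3.17) shows that $|1_A\circ T-1_A\circ\Gamma_1|$ is at most
\[
\big\{1_{A^+\setminus A}\circ\omega_s+1_{A\setminus A^-}\circ\omega_{-s}+(1_A\circ\omega_s-1_A\circ\omega_{-s})\big\}\circ\Gamma_1 .
\]
By (3.14), and (3.15) with $q=3$,
\[
\alpha^{-1}\int|1_A\circ T-1_A\circ\Gamma_1|\,\bar f\lesssim\beta(k)+\tau+n^{-2}. \tag{3.18}
\]
Outside $[-L,L]$ we have $\eta\asymp1$. Hence $\int v_j\,d\bar\nu_j=\int\psi_j\,dG_j+O(\tau+n^{-2})$. Together with (3.16) and (3.18), this proves the lemma for $\theta=\theta_0$.

For general $\theta$ we must add
\[
\alpha^{-1}\int_A(f_\theta-f)+\alpha^{-1}\int(1_A\circ T-1_A)(f_\theta-f).
\]
By (3.6), the first term is $D'(\theta-\theta_0)+O(n^{-3/4})$. For the second use (3.6), (3.18), and (3.15) with $q=2$. Since $n^{-1/2}L^\kappa\lesssim\inf\eta$, it is $O\{\tau+\beta(k)+n^{-2}\}$. \qed

\head{Proof of Lemma 2.} (i) Let $\wt P\in\cN_n(k)$. Then $\wt F_j=G_j\circ F_j$, where $G_j$ has a density $g_j\le2$. Taking a margin does not increase Hellinger distance, so
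\[
\int(g_j-1)^2\le6\int(\sqrt{g_j}-1)^2\le6k/n .
\]
Hence $|\int\psi_j\,dG_j|\le\sqrt{6k}\,\sigma$. Lemma 3(ii), Lemma 4 and (3.10) give the first assertion.

Under $\wt P$ we have $\wh F_j=G_{nj}\circ G_j\circ F_j$, where $G_{nj}$ is a uniform empirical CDF. By Lemma 3, with probability as close to one as we wish, $G_{nj}\circ G_j\in\cG(M)$ for a suitable $M$, and
\[
\int\psi_j\,d(G_{nj}\circ G_j)=\int\psi_j\,dG_{nj}+\int\psi_j\,dG_j+O(\tau).
\]
The first term on the right has mean zero and variance at most $\sigma^2$. The law of $\wh\theta$ depends only on $\theta$. By C1 and (2.4), $f_\theta$ is smooth in $\theta$ with continuous Fisher information, so it is differentiable in quadratic mean (van der Vaart 1998, Lemma 7.6). Contiguity and C3 then give $\wh\theta-\theta_0=O_p(n^{-1/2})$ uniformly on $\cN_n(k)$. Lemma 4 and (3.10) give the second assertion.

(ii) We use one perturbation for each term of (3.3).

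First let every $G_j$ have density $1$ up to $1-2k/n$, density $2$ from there to $1-k/n$, and density $0$ afterwards. Keep $\theta=\theta_0$. Then $T(y)\le y\wedge\ell_k$, so $P_{\theta_0,G}(A)\le P(A^-)$. Also $P\{T(Y)\ne Y\}\le2pk/n$, so this law lies in $\cN_n(4pk)$. The mirror image gives $P_{\theta_0,G}(A)\ge P(A^+)$. Therefore
\[
\beta(k)\le2\Omega(4pk). \tag{3.19}
\]

Second, if $D\ne0$, keep the margins and take $\theta=\theta_0+c_0D/(\sqrt n\|D\|)$. For a small constant $c_0$ this law lies in $\cN_n(1)$. By (3.6), $n^{-1/2}\|D\|\lesssim\Omega(1)+n^{-3/4}$.

Third, let $|a_j|\le1/2$ and $\int_0^1a_j=0$, and put $\bar a_j(u)=\int_0^ua_j$. For $|t|\le1$ consider the law on $(0,1)^p$ with copula $C(\cdot;\theta_0)$ and margins $G_{jt}(u)=u+t\bar a_j(u)$. Its score in $t$ is
\[
\sum_j\Big[\frac{a_j(u_j)}{1+ta_j(u_j)}+\bar a_j(u_j)\,\frac{\partial\log c}{\partial u_j}\{G_{1t}(u_1),\dots,G_{pt}(u_p);\theta_0\}\Big].
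\]
Use (2.3) where $|y|\le2|y_j|$ and (2.4) elsewhere. This gives $E[\{\partial_j\log f(Y)\}^2\mid Y_j]\lesssim1$. Also $G_{jt}(1-G_{jt})\asymp u(1-u)$. By Hardy's inequality at both ends of $(0,1)$, the Fisher information is at most a multiple of
\[
\sum_j\int_0^1\Big\{a_j^2+\frac{\bar a_j^2}{u^2(1-u)^2}\Big\}\lesssim\sum_j\int_0^1a_j^2. \tag{3.20}
\]
Integrating in $t$ gives the same bound for the squared Hellinger distance between $t=0$ and $t=1$.

If $\sigma>0$, take $a_j=c_0\psi_j/(n\sigma)$ and $t=1$. By (3.11) and (3.20), for a small constant $c_0$ we have $|a_j|\le1/2$, and the corresponding law of $X$ lies in $\cN_n(1)$. Moreover $\sum_j\int\psi_j\,dG_{j1}=c_0\sigma$. By Lemma 3(ii), Lemma 4 and (3.10), for every large $k_1$,
\[
\Omega(1)\ge(c_0-Kk_1^{-1/10})\sigma-K_{k_1}\{\beta(k_1)+n^{-3/4}\}.
\]
Choose $k_1$ with $Kk_1^{-1/10}\le c_0/2$, and use (3.19). This bounds $\sigma$ and proves (ii).

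(iii) Apply (3.7) and (3.5) to a bump function, to obtain $w_{ji}\lesssim N(i)^{1/5}$. Then (3.8) and (3.9) give $\sigma\le Kk^{-3/10}+K_k\{\beta(k)+n^{-2}\}$ for every $k$. So $\sigma\to0$. Finally, $\|D\|\lesssim L^\kappa$ by (3.6). \qed

\subsection{Asymptotic normality}

We now strengthen C3.
\begin{itemize}
\item[C4.] $\wh\theta-\theta_0=n^{-1}\sum_i\phi(U_i)+o_p(n^{-1/2})$, where $U_i$ is the $i$-th observation on the uniform scale, $E\phi(U)=0$, $E\|\phi(U)\|^2<\infty$, and $E\{\phi(U)\nabla_\theta\log c(U;\theta_0)'\}$ is the identity matrix.
\end{itemize}
This is the usual expansion of the pseudo-likelihood estimator; see Genest, Ghoudi and Rivest (1995). At $\lambda=1$ put
\[
\zeta(U)=\sum_j\psi_j(U_j)+D'\phi(U),\qquad s_n^2=n^{-1}E\zeta^2 .
\]

\head{Theorem 3.} Under C1--C4, $s_n\asymp\sigma+n^{-1/2}\|D\|$. Suppose in addition that $s_n\to0$, that $n^{3/4}s_n\to\infty$, and that $\sup_{\lambda\in J}\beta_\lambda(k)=o(s_n)$ for every $k$ and some neighbourhood $J$ of $1$. Then
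\[
\frac{S\{\wh Q(\alpha)\}/\alpha-1}{s_n}\ \overset{d}{\to}\ N(0,1),
\qquad
P\{q_\delta\le Q(\alpha)<q_{1-\delta}\}\to1-2\delta\quad(0<\delta<1/2).
\]

\head{Proof.} Consider the path in (3.20), with score $\mathsf s$ at $t=0$. Its Fisher information is continuous in $t$, by (2.4) and dominated convergence. So the path is differentiable in quadratic mean. The law of the ranks does not change along it, so Le Cam's third lemma (van der Vaart 1998, Example 6.7) gives $E(\mathsf s\phi)=0$. Consequently $E(\mathsf s\zeta)=\sum_j\int a_j\psi_j$. Take $a_j$ to be a small common multiple of $\psi_j$. The Cauchy--Schwarz inequality and (3.20) give $\sigma\lesssim s_n$. By C4 the covariance matrix of $\phi$ is nonsingular, so the triangle inequality gives $n^{-1/2}\|D\|\lesssim s_n$. The reverse bound is immediate.

Under the additional assumptions, (3.10) gives $\tau_1=o(s_n)$. Fix $z\in\mathbb R$ and let $\lambda=1+zs_n$. The sets $A_\lambda$ and $A_1$ are nested, and their difference has probability $|z|s_n\alpha$. Let $|v|\lesssim\eta^2$ and $|v'|\lesssim\eta$. Split $v$ with a smooth cutoff that equals one on $[-\ell_k,\ell_k]$ and vanishes beyond $\pm(\ell_k+1)$. Use (3.5) and (3.7) for the inner part, and (3.8) for the outer part. This gives
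\[
\Big|\int v\,d(\nu_{\lambda j}-\nu_{1j})\Big|\le Kk^{-1/5}|z|s_n+K_k\{\beta_\lambda(k)+\beta_1(k)+n^{-2}\}.
\]
As $k$ is arbitrary, the left side is $o(s_n)$, uniformly in $v$.

Taking $v=\eta^3$ shows that $\tau_\lambda=o(s_n)$. Taking the $v_j$ of Step 2 shows that the marginal terms of Lemma 4 at $\lambda$ and at $1$ differ by $o(s_n)$. By (3.6), $n^{-1/2}\|D_\lambda-D_1\|=o(s_n)$. Thus, uniformly over the $G$ and $\theta$ of Lemma 4, and with $\psi_j$ and $D$ taken at $\lambda=1$,
\[
P_{\theta,G}(A_{1+zs_n})/\alpha=1+zs_n+\sum_j\int\psi_j\,dG_j+D'(\theta-\theta_0)+o(s_n). \tag{3.21}
\]

Let $x_z=Q\{(1+zs_n)\alpha\}$ and $Z_n=(ns_n)^{-1}\sum_i\zeta(U_i)$. By Lemma 3(i), C4 and (3.21),
\[
\wh S(x_z)/\alpha=1+s_n\{z+Z_n+o_p(1)\}.
\]
By (3.11), $\sup|\psi_j|=o(ns_n)$. Also $|D'\phi|/(ns_n)\lesssim\|\phi\|/\sqrt n$. So Lindeberg's condition holds, and $Z_n$ tends to $N(0,1)$. Since $\wh Q(\alpha)\le x_z$ exactly when $\wh S(x_z)\le\alpha$, the first limit follows.

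For the interval, note that $\wh F_j^\dagger=G^\dagger_{nj}\circ G_{nj}\circ F_j$, where $G^\dagger_{nj}$ is the empirical CDF of the $U^\dagger_{ij}$. Put
\[
Z_n^\dagger=s_n^{-1}\Big\{\sum_j\int\psi_j\,dG^\dagger_{nj}+D'(\wh\theta^\dagger-\wh\theta)\Big\}.
\]
By contiguity, $\wh\theta^\dagger-\theta_0=O_p(n^{-1/2})$. Lemma 3 and (3.21) then give
\[
\wh S^\dagger\{Q(\alpha)\}/\alpha=1+s_n\{Z_n+Z_n^\dagger+o_p(1)\}.
\]
To handle $Z_n^\dagger$ we use the third lemma, as in Genest and R\'emillard (2008). The margins of the copula do not depend on $\theta$, so C4 gives $E\{\zeta\,\nabla_\theta\log c(U;\theta_0)\}=D$. Under any $\theta_n=\theta_0+O(n^{-1/2})$, therefore, $Z_n-D'(\theta_n-\theta_0)/s_n$ tends to $N(0,1)$; apply the lemma along subsequences on which the shift converges. It follows that the conditional law of $Z_n^\dagger$ tends to $N(0,1)$ in probability. Hence
\[
\Pi_n=P\{\wh Q^\dagger(\alpha)\le Q(\alpha)\mid\text{data}\}=\Phi(-Z_n)+o_p(1)
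\]
is asymptotically uniform. The interval covers $Q(\alpha)$ exactly when $\delta\le\Pi_n<1-\delta$. \qed

\subsection{Remarks and examples}

\head{Remark 2.} At $\theta_0$, Condition A5 of GLPY says that $P(|Y|>L\mid A)\to0$. We compare it with Theorem 1.

(i) Let $X$ be associated, meaning that increasing functions of $X$ are non-negatively correlated. Then A5 at the levels $\lambda\alpha$ implies Theorem 1(a), so A3, A4 and A6 are superfluous. Indeed, association gives
\[
P(A^+\setminus A)\le\sum_jP(A^+\cap\{y_j<-\ell_k\})\le(pk/n)P(A^+), \tag{3.22}
\]
which is therefore $O(\alpha/n)$. Each point of $A\setminus A^-$ has some $y_j>\ell_k$. Raising that coordinate by $L-\ell_k\le\log(2k)$ keeps the point in $A$, and changes $\bar f$ by a factor at most $K_k$. So $P(A\setminus A^-)\le K_k\bar P(A\cap\{|y|>L\})=o(\alpha)$.

(ii) The proof in GLPY counts draws with $|Y^\star|>L$ as non-exceedances. That variant is consistent at $P$, without association, whenever $P(|Y|>\ell_k\mid A_\lambda)\to0$ for all $k$ and $\lambda$. To see this, enlarge $s$ so that the caps in (3.17) are inactive for $|y|\le L$. Then Step 3, (3.15), (3.7) and (3.5) give
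\[
\alpha^{-1}\int_{|y|\le L}|1_A\circ T-1_A|\,\bar f\lesssim\sum_j\int\eta^2\,d\bar\nu_j\lesssim\alpha^{-1}\sum_j\int_A\eta(y_j)\bar f\to0 .
\]
The effect of $\wh\theta$ is negligible by (3.6), and the first paragraph of the proof of Theorem 1 applies.

\head{Remark 3.} Without monotonicity, Theorem 1(c) does not imply (b). Let $X_1$ and $X_2$ be uniform and known to be independent. Let $-h$ be their distance modulo one, and let $\alpha=n^{-3}$. By the Cauchy--Schwarz inequality, $\wt S/S=1+O(k/n)$ on $\cN_n(k)$. So the constant $Q(\lambda\alpha)$ satisfies (c). Condition A5 also holds. However, all $n^2$ distances between the two observed components exceed $n^{-5/2}$ with probability tending to one. Hence $S\{\wh Q(\alpha)\}/\alpha\to\infty$ in probability.

\medskip
In the examples, C4 is assumed and $\alpha\to0$. The first two are those of GLPY.

\head{Example 1: Gumbel copula.} Let the margins be uniform and $\xi=1/\max_jX_j$. An exceedance means that every $U_j<t$, where $t=\alpha^{p^{-1/\theta_0}}$. The gap $\beta_1(k)$ is zero if $t>k/n$, and at least one otherwise. So Theorem 1(a) holds if and only if $nt\to\infty$. In that case each $\nu_j$ is a point mass,
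\[
\psi_j=p^{1/\theta_0-1}(1\{U_j<t\}-t)/t,\qquad D=O(\log(1/t)).
\]
As $P(U_1<t,U_2<t)=o(t)$, we get $s_n^2\sim p^{2/\theta_0-1}/(nt)$. Since $S(x)=x^{-p^{1/\theta_0}}$, Theorem 3 gives
\[
\sqrt{nt}\,\{\wh Q(\alpha)/Q(\alpha)-1\}\overset d\to N(0,1/p)
\]
throughout this range.

\head{Example 2: Clayton copula.} Take the same $\xi$, with margins $F_j(x)=x^b$. An exceedance again means that every $U_j<t$, now with $t\sim p^{1/\theta_0}\alpha$. So Theorem 1(a) holds if and only if $n\alpha\to\infty$, whatever the value of $b$. The arXiv version of GLPY asserts consistency for $\alpha=n^{-\gamma}$ with $1<\gamma<b$. This needs correction, because $\wh Q(\alpha)\le1/\min_iX_{i1}=O_p(n^{1/b})$, while $Q(\alpha)\asymp n^{\gamma/b}$.

\head{Example 3: A5 is not necessary.} Let $X_1,X_2,W$ be independent standard normal variables, and put $X_3=0.7(X_1+X_2)+\sqrt{0.02}\,W$. Take $\xi=\min_jX_j$ and $\alpha=n^{-\gamma}$, with $50/49<\gamma<2$. Then $1-\Phi\{Q(\alpha)\}\sim n^{-\gamma/2}$. Given an exceedance, $X_3=1.4\sqrt{\gamma L}+O_p(1)$, whereas its sample maximum is about $\sqrt{2L}$. So $P(|Y|>L\mid A)\to1$, and A5 fails completely. Yet $\beta_\lambda(k)=0$ for large $n$, and $\sigma\gtrsim n^{-1/2+\gamma/4}$ because $\nu_1$ is a point mass of size $1+o(1)$. Theorems 1--3 all apply.

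\section{Numerical properties}

For sums the thresholds and rates can be computed in closed form. Let $p\ge2$ and $X\sim N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix with non-negative entries. The estimator does not know that the margins are normal. Let $\xi=\sum_jm_jX_j$, with $m_j>0$ and unit variance. Put $\rho_j={\rm Corr}(X_j,\xi)$ and $\rho=\max_j\rho_j<1$.

\head{Corollary 1.} Let $\alpha\to0$, and assume C2--C4.

(i) Theorem 1(a) holds if and only if $\sqrt{2\log n}-\rho\sqrt{2\log(1/\alpha)}\to\infty$.

(ii) If $\alpha=n^{-\gamma}$ with $1\le\gamma<\rho^{-2}$, then $r_\lambda(k)=n^{-e(\gamma)+o(1)}$ uniformly in $\lambda$, where
\[
e(\gamma)=\begin{cases}\dfrac12-\dfrac{\gamma\rho^2}{1+\rho^2},&\gamma\le\gamma_1=\dfrac{(1+\rho^2)^2}{4\rho^2},\\[3mm]
\dfrac{(1-\rho\sqrt\gamma)^2}{1-\rho^2},&\gamma>\gamma_1.\end{cases} \tag{4.1}
\]
The conclusions of Theorem 3 hold when $\gamma<\gamma_1$.

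\head{Proof.} Put $z_n=\Phi^{-1}(1-k/n)=\sqrt{2L}+o(1)$ and $Q=Q(\lambda\alpha)=\sqrt{2\log(1/\alpha)}+o(1)$. Normal variables with non-negative correlations are associated (Pitt 1982). So (3.22) gives
\[
\beta(k)\le2\sum_jP(X_j>z_n\mid\xi>Q)+O(1/n). \tag{4.2}
\]
Given $\xi>Q$ we have $X_j=\rho_jQ+O_p(1)$. This proves sufficiency in (i).

Let $g_j$ be the density of $N(\rho_jQ,1-\rho_j^2)$. By (3.2), $\nu_j$ is the image under $x\mapsto\Lambda^{-1}(\Phi(x))$ of the measure with density
\[
\frac{m_j\Phi'(Q)}\alpha\,\frac{\Phi(x)\{1-\Phi(x)\}}{\Phi'(x)}\,g_j(x)\asymp\frac{Q\,g_j(x)}{1+|x|}.
\]
If $z_n-\rho Q$ is bounded above along a subsequence, then $\nu_j\{t>\ell_k\}\gtrsim1$ along it for some $j$. Now (3.8) proves necessity.

In (ii), an interval $[i,i+1)\subset[-L,L]$ located at $x=s\sqrt{2L}$ has
\[
N(i)=n^{1-s^2+o(1)},\qquad w_{ji}=n^{-(s-\rho_j\sqrt\gamma)^2/(1-\rho_j^2)+o(1)}.
\]
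By (3.9), $\sigma=n^{-e+o(1)}$, where
\[
e=\min_j\min_{|s|\le1}\Big\{\frac{(s-\rho_j\sqrt\gamma)^2}{1-\rho_j^2}+\frac{1-s^2}2\Big\}.
\]
The inner minimum is attained only at $s=\min\{1,2\rho_j\sqrt\gamma/(1+\rho_j^2)\}$. Its value is (4.1) with $\rho_j$ in place of $\rho$, and both expressions in (4.1) decrease in $\rho$. Hence $e=e(\gamma)<1/2$.

The bivariate Chernoff bound in (4.2) gives $\beta(k)\le n^{-(1-\rho\sqrt\gamma)^2/(1-\rho^2)+o(1)}+O(1/n)$. The exponent here is the value of the braces at $s=1$ and $\rho_j=\rho$. So it is at least $e(\gamma)$, and strictly larger when $\gamma<\gamma_1$. Finally, $\|D\|=n^{o(1)}$. \qed

The two thresholds resemble those for sums of random exponentials (Ben Arous, Bogachev and Molchanov 2005). Table 1 evaluates them for the mean of $p=20$ equicorrelated variables. The entries come from (4.1), and no simulation is involved. With independent components the method reaches every level $n^{-\gamma}$ with $\gamma<p$. Moderate correlation shortens this range sharply.

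\begin{table}[h]
\centering
\caption{Thresholds for $\gamma$, and rate exponents, when $\alpha=n^{-\gamma}$ and $p=20$.}
\medskip
\begin{tabular}{c|cc|ccc}
Common correlation&$\gamma_1$&$\rho^{-2}$&$e(1)$&$e(1.5)$&$e(3)$\\\hline
0&5.51&20&.452&.429&.357\\
0.2&1.60&4.17&.306&.210&.030\\
0.5&1.11&1.90&.156&.027&not estimable
\end{tabular}
\end{table}

Heavy tails behave differently. Let the $X_j$ be non-negative, with a common regularly varying tail and any copula satisfying C1, and let $\xi=\sum_jX_j$. We always have $\beta(k)\le2pk/(n\alpha)$. If $n\alpha$ is bounded along a subsequence, then $Q(\alpha)\ge F_1^{-1}(1-\alpha)>pF_1^{-1}(1-k/n)$ for a large fixed $k$, and so $\beta_1(k)\ge1$. Hence Theorem 1(a) holds if and only if $n\alpha\to\infty$. This agrees with the poor results that GLPY report for heavy-tailed means at the most extreme levels. Theorem 1 shows that no other estimator avoids the difficulty without assumptions on the marginal tails.

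\section*{Conclusions}

For a monotone function of a fixed number of variables, the capping gap decides whether an extreme quantile can be estimated from nonparametric margins and a parametric copula. Whenever locally uniform estimation is possible, the GLPY estimator achieves it at the optimal rate. When the gap is negligible relative to the standard error, a bootstrap gives valid intervals without knowledge of that rate.

Several questions remain. We claim optimality of the rate only; a better constant may be available by using the copula to estimate the margins, as in Chen, Fan and Tsyrennikov (2006). We have not treated a growing dimension, or data-driven choice of the copula family. Lemma 1 also leaves open vines that mix Gaussian and non-Gaussian pairs.

\section*{References}
\begin{description}
\item Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. {\sl Insurance Math. Econom.}, {\bf 44}, 182--198.
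\item Ben Arous, G., Bogachev, L.V. and Molchanov, S.A. (2005). Limit theorems for sums of random exponentials. {\sl Probab. Theory Related Fields}, {\bf 132}, 579--612.
\item Cai, T.T. and Low, M.G. (2015). A framework for estimation of convex functions. {\sl Statist. Sinica}, {\bf 25}, 423--456.
\item Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. {\sl J. Amer. Statist. Assoc.}, {\bf 101}, 1228--1240.
\item Daniels, H.E. (1945). The statistical theory of the strength of bundles of threads. I. {\sl Proc. Roy. Soc. London A}, {\bf 183}, 405--435.
\item de Haan, L. and Sinha, A.K. (1999). Estimating the probability of a rare event. {\sl Ann. Statist.}, {\bf 27}, 732--759.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. {\sl Ann. Statist.}, {\bf 19}, 633--667.
\item Drees, H. and de Haan, L. (2015). Estimating failure probabilities. {\sl Bernoulli}, {\bf 21}, 957--1001.
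\item Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. {\sl Biometrika}, {\bf 82}, 543--552.
\item Genest, C. and R\'emillard, B. (2008). Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. {\sl Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 44}, 1096--1127.
\item Gong, J., Li, Y., Peng, L. and Yao, Q. (2015). Estimation of extreme quantiles for functions of dependent random variables. {\sl J. Roy. Statist. Soc. B}, {\bf 77}, 1001--1024. arXiv:1311.5604.
\item Huang, Z., Lam, H. and Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.
\item Kuntz, J., Crucinio, F.R. and Johansen, A.M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. {\sl Stat. Comput.}, {\bf 32}, article 12.
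\item Mainik, G. (2015). Risk aggregation with empirical margins: Latin hypercubes, empirical copulas, and convergence of sum distributions. {\sl J. Multivariate Anal.}, {\bf 141}, 197--216.
\item Pitt, L.D. (1982). Positively correlated normal variables are associated. {\sl Ann. Probab.}, {\bf 10}, 496--499.
\item Tsybakov, A.B. (2009). {\sl Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A.W. (1998). {\sl Asymptotic Statistics}. Cambridge University Press.
\end{description}

\end{document}
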